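# The cost of the global optimum in optimal scaling: a guarantee for alternating least squares, and a matching lower bound under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Summary:

We study the problem of scoring one ordinal variable, observed $n$ times, so that it fits a given closed cone as well as possible. In the first part we start alternating least squares from all sums of $k$ standardized dichotomies. For every closed cone, convex or not, the best of these at most $n^k$ runs comes within the factor

$$R_k=\Big(1+\frac{\lambda(\lambda+1)}{k(k+\lambda)}\Big)^{1/2},\qquad \lambda=\tfrac12\ln n,$$

of the globally optimal fit.

In the second part we show that, under the Gap Exponential Time Hypothesis (Gap-ETH), this trade-off is optimal among all algorithms, up to a constant factor in the exponent. For the monotone correlation of a contingency table the factor $R_k$ requires time $n^{\Omega(k)}$, for $k$ ranging from a large constant to a small power of $n$. We also give nearly matching bounds for additive error, the lower one again under Gap-ETH. Without any hypothesis we prove that the global optimum is NP-hard even for a one-way layout, and that approximate fixed points of the algorithm are CLS-hard to find when frequencies and tolerance are written in binary.

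## 0: Introduction

An ordinal variable sorts $n$ observations into two or more ordered categories, which may be singletons. Give $\mathbb R^n$ the inner product $\langle x,y\rangle=n^{-1}\sum x_iy_i$ and the corresponding norm $\|\cdot\|$. Let $C$ be the cone of vectors that have mean zero, are constant within categories, and are nondecreasing across categories. The *model* is a closed cone $M$, which need not be convex. Optimal scaling asks for the minimum of $\|x-y\|/\|y\|$ over $x$ in $M$ and nonzero $y$ in $C$.

Put $\phi(y)=\max\{\langle x,y\rangle: x\in M,\ \|x\|\le1\}$. De Leeuw (1977, section 1) showed, without using convexity, that every regression of $y$ on $M$ (every nearest point) has length $\phi(y)$ and is orthogonal to its residual. Hence the minimum loss is $(1-\gamma^2)^{1/2}$, where

$$\gamma=\max\{\phi(y): y\in C,\ \|y\|=1\}$$

is the *optimal fit*.

Alternating least squares (ALS) regresses on $M$ and on $C$ in turn, and never decreases the cosine between the two current vectors. De Leeuw proved that its normalized accumulation points cannot be improved by either step. He pointed out that there are local optima, and set the global optimum aside as an unrealistic target. We ask what that target costs, and whether some other method could approach it faster than ALS.

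Three classical models will be used.

- In the *monotone correlation* problem, $M$ is the cone of a second ordinal variable. Then $\gamma$ is the positive part of the concordant monotone correlation of Kimeldorf, May and Sampson (1982). It serves as a test statistic for ordered tables (Kuriki, 2005).
- In the *one-way layout*, $M$ is the space of vectors that are constant on given groups (Bradley, Katti and Coons, 1962).
- In *regression*, $M$ is the column space of a rational matrix. This includes the additive models of Kruskal (1965) and De Leeuw, Young and Takane (1976).

Etesami and Gohari (2016) took up the complexity of the monotone correlation and gave an exact algorithm with exponential running time. Barbarino, Gillis and Sossa (2025) proved that the extremal angle between two arbitrary polyhedral cones is NP-hard. Their theorem does not cover the very special cone $C$. We know of no published hardness theorem for the three problems above, and of no bounds relating time to accuracy.

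The main results are collected below. The upper bounds hold for every closed cone $M$. The lower bounds assume Gap-ETH, and in the last two rows $\varepsilon$ is small and fixed.

| Accuracy of the fit | Regressions that suffice | Time that is necessary |
|---|---|---|
| factor $R_k$ | $n^k$ | $n^{\Omega(k)}$ for monotone correlation, if $k_0\le k\le n^c$ |
| factor $1+\varepsilon$ | $n^{O(\log n/\sqrt\varepsilon)}$ | $n^{\Omega(\log n/\sqrt\varepsilon)}$ for monotone correlation and the one-way layout |
| additive error $\varepsilon$ | $n^{O(\log(1/\varepsilon)/\sqrt\varepsilon)}$ | $n^{\Omega(1/\sqrt\varepsilon)}$ for regression |

In particular, ALS started from the dichotomies attains the factor $(1+\frac12\ln n)^{1/2}$. Under Gap-ETH no polynomial algorithm attains a factor $o(\sqrt{\log n})$ for the monotone correlation.

An algorithm *attains the factor* $R$ if it returns a number $g$ with $g\le\gamma\le Rg$. Except in section 6, the input lists the observations one by one. We write $|a|$ for the ordinary length of a coefficient vector, and $P_C$, $P_M$ for the regressions on $C$ and on a subspace $M$.

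## 1: Dichotomies

A *cut* separates some lowest categories, with total proportion $t$, from the others. Its *dichotomy* $s$ is the centered indicator of the upper part, divided by $w=\sqrt{t(1-t)}$. Its *position* is $u=\frac12\ln(t/(1-t))$. All positions lie in $[-\lambda,\lambda]$.

The dichotomies are linearly independent unit vectors, and they generate $C$. For $t_i\le t_j$ the covariance of the two indicators is $t_i(1-t_j)$. Therefore

$$\langle s_i,s_j\rangle=e^{-|u_i-u_j|}.$$

**T1:** Let $u_1<\dots<u_q$ and $\Sigma_{ij}=e^{-|u_i-u_j|}$. The following hold for every real vector $a$.

a: $\big(\sum a_j\big)^2\le\big(1+\tfrac12(u_q-u_1)\big)\,a'\Sigma a$.

b: If all gaps $u_{j+1}-u_j$ are at least $d$, and $\theta=\tanh(d/2)$, then $\theta|a|^2\le a'\Sigma a\le\theta^{-1}|a|^2$.

**Proof:** Put $\rho_j=e^{-(u_{j+1}-u_j)}$, with $\rho_0=\rho_q=0$, and put $\tau_j=(1-\rho_j)/(1+\rho_j)$. For $0<j<q$ we have $\tau_j=\tanh\frac12(u_{j+1}-u_j)$. The matrix $\Sigma$ is the covariance matrix of a Gaussian Markov chain. Its inverse is tridiagonal, with

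$$(\Sigma^{-1})_{jj}=\frac1{1-\rho_{j-1}^2}+\frac1{1-\rho_j^2}-1,\qquad(\Sigma^{-1})_{j,j+1}=-\frac{\rho_j}{1-\rho_j^2}.$$

Row $j$ of the inverse has sum $\frac12(\tau_{j-1}+\tau_j)$. Thus

$$\mathbf 1'\Sigma^{-1}\mathbf 1=1+\sum_{0<j<q}\tau_j\le1+\tfrac12(u_q-u_1),$$

and part a follows from the Cauchy-Schwarz inequality.

The absolute values in row $j$ of $\Sigma^{-1}$ have sum $\frac12(\tau_{j-1}^{-1}+\tau_j^{-1})\le\theta^{-1}$. The rows of $\Sigma$ have sums at most $1+2\sum_{j\ge1}e^{-jd}=\theta^{-1}$. This proves part b. Q.E.D.

These facts are known in other forms. Part a is essentially the bound given by the maximin contrast of Abelson and Tukey (1963). The sum $1+\sum\tau_j$ is the magnitude of a finite subset of the line (Leinster, 2013).

## 2: Global guarantees for ALS

A *$k$-start* is a sum of $k$ dichotomies, with repetitions allowed. There are at most $n^k$ of them. The cosine after the first regression from a start $z$ is $\phi(z)/\|z\|$.

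**T2:** a: Let $M$ be any closed cone, and let $g_k$ be the maximum of $\phi(z)/\|z\|$ over the $k$-starts. Then $g_k\le\gamma\le R_kg_k$.

b: If $M$ is a subspace, then from some $k$-start the cosine after two regressions is at least $\gamma/\sqrt{R_k}$.

**Proof:** Let $y=\sum a_js_j$, with $a_j\ge0$, be an optimal unit vector, and put $A=\sum a_j$. By T1:a we have $A^2\le1+\lambda$.

Arrange the masses $a_j$ in order of position. Divide them into $k$ consecutive parts of mass $A/k$, splitting a mass between parts where necessary. If the positions in part $i$ span an interval of length $2\lambda_i$, then $\sum\lambda_i\le\lambda$.

Draw a dichotomy $Z_i$ from each part, independently and with probabilities proportional to the masses. Put $Y=(A/k)\sum Z_i$. Then $Y$ is a positive multiple of a $k$-start, and $\mathbb EY=y$. Applying T1:a within part $i$ gives $\|\mathbb EZ_i\|^2\ge1/(1+\lambda_i)$. By independence, and because $x/(1+x)$ is concave and increasing,

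$$\mathbb E\|Y\|^2=1+\frac{A^2}{k^2}\sum_i\big(1-\|\mathbb EZ_i\|^2\big)\le1+\frac{1+\lambda}{k^2}\sum_i\frac{\lambda_i}{1+\lambda_i}\le R_k^2 .$$

The function $\phi$ is a maximum of linear functions, so it is convex and positively homogeneous even when $M$ is not convex. Consequently

$$\gamma=\phi(\mathbb EY)\le\mathbb E\phi(Y)\le g_k\,\mathbb E\|Y\|\le R_kg_k .$$

For part b apply the same argument to the convex function $\psi(z)=\|P_CP_Mz\|$. We have $\psi(y)\ge\langle P_My,y\rangle=\gamma^2$, so $\psi(z)/\|z\|\ge\gamma^2/R_k$ for some $k$-start. This ratio is the product of the first two cosines, and the second is at least as large as the first. Q.E.D.

Since $R_k^2\le1+(1+\lambda)^2/k^2$, any $k\ge(1+\lambda)/\sqrt{2\varepsilon}$ gives the factor $1+\varepsilon$. For a fixed additive error, polynomially many starts are enough.

**T3:** Let $0<\varepsilon\le\frac12$. There is an explicit list of $n^{O(\log(1/\varepsilon)/\sqrt\varepsilon)}$ starts such that, for every closed cone $M$, one of them satisfies $\phi(z)/\|z\|\ge\gamma-\varepsilon$.

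**Proof:** Put $h=\varepsilon^2/100$. Retain at most $1+2\lambda/h$ cuts, in such a way that every position is within $h$ of a retained one. In an optimal unit vector $y$, replace each dichotomy by such a neighbour, and call the result $\tilde y$.

All coefficients are nonnegative, so $\langle y,\tilde y\rangle\ge e^{-h}$ and $\|\tilde y\|^2\le e^{2h}$. Hence $\|y-\tilde y\|^2\le5h$. Because $\phi$ has Lipschitz constant one, $\phi(\tilde y)/\|\tilde y\|\ge\gamma-\varepsilon/2$.

Now apply T2:a to the cone of the retained cuts, with $k=\lceil(1+\lambda)/\sqrt\varepsilon\rceil$. Then $R_k\le1+\varepsilon/2$, so we lose at most another $\varepsilon/2$. The number of multisets of $k$ retained cuts is at most $(e(k+2\lambda/h)/k)^k=O(\varepsilon^{-3/2})^k$. Q.E.D.

The sampling in T2 is Maurey's method (Pisier, 1981), in a stratified form related to that of Makovoz (1996). Barman (2015) used the unstratified method to obtain quasi-polynomial algorithms for other problems.

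## 3: Tables with prescribed correlations

We now turn to lower bounds. Two cuts with almost the same position have almost the same dichotomy. Their small correlations with a second variable can nevertheless be chosen independently. A cluster of neighbouring cuts can therefore serve as a large alphabet.

A *scheme* consists of $J$ labels, positions $u_1,\dots,u_J$ in $[0,\ell]$ that need not be distinct, and a $J\times J$ matrix $G$. In all our schemes these numbers can be computed to any number of digits in polynomial time. Put

$$E(a)=\sum_{i,j}a_ia_je^{-|u_i-u_j|},\qquad V=\max_{a,b}\frac{(a'Gb)_+}{\sqrt{E(a)E(b)}},$$

where $a$ and $b$ range over the nonzero nonnegative vectors. If $G$ is positive semidefinite, the maximum is attained with $a=b$.

**T4:** Let $N\ge4$ be a power of two that is at least as large as $J$, $e^{2\ell}$ and every $|G_{ij}|$. In time polynomial in $J$ and $\log N$ we can compute an ordinal variable with one cut for each label, at a position in $[u_i-1/N,u_i]$, together with the following.

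a: A joint distribution of two copies of this variable, with dichotomies $s_i$ and $s_j^*$, such that $\langle s_i,s_j^*\rangle=\kappa\tilde G_{ij}$, where $\kappa=N^{-11}$.

b: If $G$ is positive semidefinite, a one-way layout with groups of equal size such that $\langle s_i,P_Ms_j\rangle=\kappa\tilde G_{ij}$, where $\kappa=N^{-13}$.

In both cases $|\tilde G_{ij}-G_{ij}|\le N^{-3}$, and the cell proportions are multiples of $N^{-16}$. With $F=\gamma$ in case a and $F=\gamma^2$ in case b,

$$e^{-1/N}(V-N^{-2})\le F/\kappa\le e^{1/N}(V+N^{-2}).\tag{1}$$

**Proof:** For $-1/N\le u\le\ell$ we have $w^2=t(1-t)\ge\frac14e^{-2|u|}\ge1/(4N)$, and $dt/du=2w^2$. Each interval $[u_i-1/N,u_i]$ therefore corresponds to an interval of proportions of length at least $1/(2N^2)$. This interval contains at least $N$ multiples of $N^{-4}$, so we can select distinct such multiples $t_i$.

The selected cuts define $J+1$ categories, with proportions $\pi_c\ge N^{-4}$. Let $D_i(c)$ be $1$ for the category just above cut $i$, $-1$ for the category just below it, and $0$ otherwise. Then

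$$\sum_cD_i(c)=0,\qquad\sum_cD_i(c)s_j(c)=\delta_{ij}/w_i .$$

For part a, take integers $B_{ij}$ within one of $N^5w_iw_jG_{ij}$. Give cell $(c,c')$ the proportion

$$\pi_c\pi_{c'}+N^{-16}\sum_{i,j}B_{ij}D_i(c)D_j(c').$$

The sum has at most four nonzero terms, each of size at most $N^6$, so the proportions are nonnegative. Both margins equal $\pi$. Moreover $\langle s_i,s_j^*\rangle=N^{-16}B_{ij}/(w_iw_j)$, which gives $|\tilde G_{ij}-G_{ij}|\le4N^{-4}$.

For part b, use the square root of $G$ to write $G_{ij}=v_i'v_j$ with $v_i$ in $\mathbb R^N$ and $|v_i|\le\sqrt N$. Take integers $B_{il}$ within one of $N^6w_iv_{il}$. Form $2N$ groups $(l,\pm)$ of equal size, with category distributions

$$\pi_c\pm N^{-12}\sum_iB_{il}D_i(c).$$

These are nonnegative, and their average is $\pi$. The mean of $s_i$ in group $(l,\pm)$ is $\pm N^{-6}\tilde v_{il}$, where $|\tilde v_i-v_i|\le2N^{-5}$. Hence $\langle s_i,P_Ms_j\rangle=N^{-13}\tilde v_i'\tilde v_j$, with the stated accuracy.

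Finally, for $a\ge0$ the squared norm of $\sum a_is_i$ is within a factor $e^{1/N}$ of $E(a)$. Also $(\sum a_i)^2\le J|a|^2\le NE(a)$, so replacing $G$ by $\tilde G$ changes the quotient defining $V$ by at most $N^{-2}$. This proves (1). Q.E.D.

## 4: Two reductions

A *formula* is a list of $m$ clauses with three literals each. It is *$\eta$-far*, where $0<\eta\le1$, if every assignment violates at least $\eta m$ clauses. If we lengthen the list by repeating it cyclically, an $\eta$-far formula remains $\eta/2$-far.

Both reductions use *sites*. A site is a set of clauses together with a position. Its labels are the assignments to the variables of these clauses that satisfy all of them, and each label receives the position of its site. A site with $r$ clauses has at most $7^r$ labels. We may suppose that every site has a label, since otherwise the formula is visibly unsatisfiable. For a vector $a$ indexed by labels, $\alpha_j$ denotes its sum over site $j$.

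The first reduction produces large gaps.

**T5:** Let $p$ be a prime and $r$ a positive integer. From a formula with $m\le pr$ clauses we can construct a scheme with $\ell=r$, $J\le r\,7^{2r}$ and $|G_{ij}|\le4J^2$, such that

- $V\ge2r/5$ if the formula is satisfiable,
- $V\le4\sqrt{pr/\eta}$ if it is $\eta$-far.

**Proof:** Choose $\nu\ge0$ with $p^\nu\le r<p^{\nu+1}$. Lengthen the formula so that its clauses can be indexed by the triples

$$(\xi,v,l)\in\mathbb F_p^\nu\times\mathbb F_p\times\{1,\dots,\lceil r/p^\nu\rceil\}.$$

Choose $r$ distinct affine functions $f_1,\dots,f_r$ from $\mathbb F_p^\nu$ to $\mathbb F_p$. Site $j$ has position $j$ and contains the clauses with $v=f_j(\xi)$. There are at most $2r$ of these.

A random clause belongs to a given site with probability $1/p$, and to two given sites with probability at most $1/p^2$. For any $h$ sites, the number containing a random clause thus has mean $h/p$ and variance at most $h/p$. By Chebyshev's inequality, these sites leave at most a fraction $p/h$ of the clauses uncovered.

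Call two labels compatible if they agree on their common variables. Put $G_{ij}=1$ for compatible labels and $G_{ij}=-4J^2$ otherwise.

A satisfying assignment selects one label at each site. Let $a=b$ be the indicator of these labels. Then $a'Gb=r^2$, and $E(a)\le r\coth\frac12\le5r/2$ by T1:b. This proves the first claim.

Now let the formula be $\eta$-far. Let $a$ and $b$ be nonnegative, each with sum one, and suppose that $a'Gb>0$. Call a label heavy in $a$, or in $b$, if its weight there is at least $1/(2J)$. The heavy labels carry at least half of the mass of each vector. Every label heavy in $a$ is compatible with every label heavy in $b$, because otherwise $a'Gb\le1-(4J^2+1)/(4J^2)<0$.

Suppose that each of the two vectors has heavy labels at more than $4p/\eta$ sites. A variable that occurs in heavy labels of both vectors receives the same value from all heavy labels containing it. These values satisfy every clause that is covered from both sides. Such clauses make up more than a fraction $1-\eta/2$ of the list, which is a contradiction.

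So one of the vectors, say $a$, has at least half of its mass on at most $4p/\eta$ sites. Then $E(a)\ge\sum\alpha_j^2\ge\eta/(16p)$. We also have $E(b)\ge1/r$ and $a'Gb\le1$. The second claim follows. Q.E.D.

The second reduction produces small gaps. It avoids large negative entries, and so it applies to the one-way layout as well.

**T6:** Let $q\ge r$ be positive integers. From a formula with $m\le qr$ clauses we can construct a scheme with $\ell=r$, $J\le q\,7^r$ and a positive semidefinite $G$ with $|G_{ij}|\le1$, such that

- $V=1$ if the formula is satisfiable,
- $V\le1-\eta r^2/(250q^2)$ if it is $\eta$-far.

**Proof:** Lengthen the formula to $qr$ clauses and partition these into $q$ sites of $r$ clauses. Site $j$ has position $jr/q$. Put $\theta=\tanh(r/2q)\ge2r/(5q)$.

Introduce one coordinate for each of the $3qr$ occurrences of variables. For a label $i$, let $z_i$ vanish outside the occurrences in its site. On those occurrences let $z_i$ equal $\pm(3r)^{-1/2}$, according to the truth value that the label gives the variable. Let $Q$ be the orthogonal projection that averages over the occurrences of each variable. With $z=\sum a_iz_i$ and $\bar\alpha=q^{-1}\sum\alpha_j$, define the quadratic form $\Psi$ and the symmetric matrix $G$ by

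$$\Psi(a)=|\alpha|^2-\tfrac12q\bar\alpha^2-\tfrac12|Qz|^2,\qquad a'Ga=E(a)-\theta\Psi(a).$$

For every real $a$, T1:b gives $E(a)\ge\theta|\alpha|^2\ge\theta\Psi(a)$. Thus $G$ is positive semidefinite. For $a\ge0$ both $q\bar\alpha^2$ and $|z|^2$ are at most $|\alpha|^2$, so $\Psi(a)\ge0$. It follows that $V\le1$ and $G_{ii}\le1$, and hence $|G_{ij}|\le1$.

If $a$ is the indicator of the labels selected by a satisfying assignment, then $\alpha$ is constant, $Qz=z$ and $|z|=|\alpha|$. So $\Psi(a)=0$ and $V=1$.

Now let the formula be $\eta$-far, and let $a\ge0$. Let $\sigma$ be the assignment given by the signs of $Qz$, with zeros decided arbitrarily. Summing over occurrences $o$,

$$|Qz|^2=\sum_o\sigma_oz_o\,|(Qz)_o|,\qquad\text{and hence}\qquad|Qz|^2\le\sum_o(\sigma_oz_o)_+^2 .$$

At site $j$ we always have $\sigma_oz_o\le\alpha_j(3r)^{-1/2}$. If $\sigma$ violates a clause of this site, then every label of the site disagrees with $\sigma$ at one of the three occurrences in that clause. At some occurrence the disagreeing labels have mass at least $\alpha_j/3$, and there $\sigma_oz_o\le\frac13\alpha_j(3r)^{-1/2}$. Writing $f_j$ for the fraction of violated clauses in site $j$, we obtain

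$$|Qz|^2\le\sum_j\big(1-\tfrac8{27}f_j\big)\alpha_j^2 .$$

Put $W=\sum(\alpha_j-\bar\alpha)^2+\sum f_j\alpha_j^2$. The last inequality implies $\Psi(a)\ge W/8$. Since $\sum f_j\ge\eta q/2$ and $f_j\le1$, we also have $\frac12\eta q\bar\alpha^2\le\sum f_j\bar\alpha^2\le2W$. Hence $|\alpha|^2\le5W/\eta$, and

$$\Psi(a)\ge\eta|\alpha|^2/40\qquad\text{for all }a\ge0.\tag{2}$$

Finally $|\alpha|^2\ge\theta E(a)$ by T1:b. Thus $V\le1-\eta\theta^2/40$. Q.E.D.

Compatibility between partial assignments goes back to Feige, Goldwasser, Lovász, Safra and Szegedy (1996). Its amplification by covering families, which we use in T5, is found in Zuckerman (1996) and Chalermsook et al. (2017). Aaronson, Impagliazzo and Moshkovitz (2014) grouped clauses into large alphabets to obtain quasi-polynomial lower bounds. What we add is the realization of these structures inside the monotone cone, with gaps of the same order as the guarantees in T2.

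## 5: Lower bounds

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that there are $\eta,\delta>0$ such that no algorithm distinguishes satisfiable from $\eta$-far formulas in time $O(2^{\delta m})$. The following is our main theorem.

**T7:** Assume Gap-ETH. There are constants $c>0$ and $k_0$ with the following property. Let $k=k(n)$ be an integer function, computable in time $O(n)$, such that $k(2n)\le2k(n)$ and $k_0\le k(n)\le n^c$ for large $n$.

a: No algorithm with running time $O(n^{ck})$ attains the factor $R_k$ for the monotone correlation for all large $n$.

b: If $k(n)\ge k_0\ln n$, the same is true for the one-way layout.

**Proof:** Let $n$ be a large power of two. Let $N$ be the largest power of two with $N^{130}\le n$, so that the tables of T4 can be realized with exactly $n$ observations. Put $r=\lfloor\frac1{10}\ln N\rfloor$. Then $\beta\lambda\le r\le\lambda$ for an absolute constant $\beta>0$. We take $c$ so small that $n^c\le N^{1/4}$, and we define

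$$c_1=\beta\sqrt\eta/40,\qquad K=2/c_1,\qquad c_2=\frac{\eta\beta}{400(K+2)} .$$

Suppose first that $k\ge K\lambda$. Use T6 with $q=\lfloor c_1k\rfloor\ge r$. The size conditions of T4 hold for large $n$. The gap $\Delta=\eta r^2/(250q^2)$ is at least a constant multiple of $N^{-1/2}$, so the errors in (1) are negligible in comparison. For either model, the squared optimal fits in the satisfiable case and in the $\eta$-far case are therefore separated by a factor of at least

$$1+\Delta/2\ge1+3\lambda^2/k^2 .$$

On the other hand $R_k^2\le1+2\lambda^2/k^2$. An algorithm attaining $R_k$ thus distinguishes the two cases, for all formulas with at most $qr$ clauses.

Suppose next that $k<K\lambda$. If $k_0\ge4/c_2$, there is a prime $p$ between $c_2k/2$ and $c_2k$. Use T5 and T4:a. The size conditions hold because $4r^27^{4r}\le N$ for large $n$. We have $R_k^2\le1+(1+\lambda)/k\le(K+2)\lambda/k$. The two bounds in T5 therefore have ratio

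$$\tfrac1{10}\sqrt{\eta r/p}\ge2\sqrt{(K+2)\lambda/k}\ge2R_k .$$

By (1), an algorithm attaining $R_k$ again distinguishes the two cases, now for all formulas with at most $pr$ clauses. This second range of $k$ does not arise in part b, provided $k_0\ge K$.

In both ranges we can handle every formula with $m\le c_3k\ln n$ clauses, where $c_3>0$ depends only on $\eta$. The construction takes time $O(n^{c_4})$, with $c_4$ absolute.

Given a large $m$, let $n$ be the least power of two with $c_3k(n)\ln n\ge m$. Then $c_3k(n)\ln n\le4m$. If $k_0\ge c_4/c$, the construction and the supposed algorithm together take time $O(n^{ck})=O(e^{4cm/c_3})$. For small $c$ this contradicts Gap-ETH. Q.E.D.

We record what follows under successively weaker hypotheses. The ordinary Exponential Time Hypothesis (ETH) implies that satisfiability cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane, 2001).

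**T8:** a: Under Gap-ETH, no polynomial algorithm attains a factor $o(\sqrt{\log n})$ for the monotone correlation. Moreover there is a $c'>0$ such that, for every sufficiently small fixed $\varepsilon$, the factor $1+\varepsilon$ cannot be attained in time $O(n^{c'\ln n/\sqrt\varepsilon})$, either for the monotone correlation or for the one-way layout.

b: Under ETH, no polynomial algorithm attains the factor $(\ln n)^{1/2-\omega}$ for the monotone correlation, for any fixed $0<\omega<\frac12$. For some $\varepsilon>0$, none attains the factor $1+\varepsilon$ for the one-way layout.

c: It is NP-hard to compute the optimal fit with additive error $1/n$. This holds for the monotone correlation, for the one-way layout, and for the additive model of a complete two-way table with one observation per cell.

**Proof:** For fixed $k$ we have $R_k^2\sim\lambda/k$. The first claim in part a follows by taking $k$ so large that $ck$ exceeds the degree of the polynomial. For the second claim take $k=\lfloor\lambda/(3\sqrt\varepsilon)\rfloor$. If $\varepsilon$ is small, then $k\ge k_0\ln n$ and $R_k^2\ge1+\lambda^2/(2k^2)\ge(1+\varepsilon)^2$, so T7 applies.

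For part b we use the theorem of Dinur (2007). In polynomial time it converts a formula with $m_0$ clauses into one with $m=m_0(\log m_0)^{O(1)}$ clauses. The new formula is satisfiable if the original is, and is $\eta$-far otherwise, for an absolute $\eta>0$. Apply the reduction in the proof of T7, with $k=\lceil(\ln n)^\omega\rceil$ for the first claim and $k=\lceil k_0\ln n\rceil$ for the second. In both cases $R_k$ exceeds the stated factor for large $n$, and $\ln n=O(m^{1/(1+\omega)})=o(m_0)$. A polynomial algorithm would contradict ETH.

For part c use T6 with $r=1$ and $q=m$. Every unsatisfiable formula is $1/m$-far, so the gap is $\Delta=1/(250m^3)$. Apply T4 with $N$ the least power of two above $100/\Delta$, and with $n=N^{16}$, which is polynomial in $m$. By (1) the optimal fits in the two cases differ by more than $2/n$.

It remains to treat the two-way table. Write each of the equal groups of the one-way layout as a row, and include all cyclic shifts of each row. Every column then contains each original observation exactly once. For every scoring in $C$ the column means vanish and the row means are the group means. So the optimal fit is unchanged, and there are at most $n^2$ cells. Q.E.D.

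The next theorem complements T3. Its instances have no ties, and their optimal fit is close to $1/\sqrt2$.

**T9:** Assume Gap-ETH. There is a $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm finds the optimal fit of a regression problem with additive error $\varepsilon$ in time $O(n^{c/\sqrt\varepsilon})$. This holds for data without ties, and for matrices with at most $n$ columns and entries of $O(\log n)$ digits.

**Proof:** Take the labels and the form $\Psi$ of T6, with $r=1$ and $q=m$. Each site has at most seven labels, so $J\le7m$ and $|\Psi(a)|\le7|a|^2$ for all real $a$.

This time give the labels the distinct positions $d,2d,\dots,Jd$, for a fixed small $d$. Let $N$ be the least power of two above $e^{14md}$. For large $m$, the cuts constructed in T4 have gaps of at least $d/2$. Let $\Sigma$ be the Gram matrix of their dichotomies, let $L$ be the span of these dichotomies, and put $\theta=\tanh(d/4)$.

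Define a symmetric operator $H$ on $L$ by

$$\langle y,Hy\rangle=\tfrac12\big(a'\Sigma a-\tfrac17\theta\Psi(a)\big),\qquad y=\sum a_is_i .$$

By T1:b its eigenvalues lie in $[0,1]$. Consider the maximum of $\langle y,Hy\rangle/\|y\|^2$ over $a\ge0$. For a satisfiable formula it equals $\frac12$. For an $\eta$-far formula it is at most $\frac12(1-\eta\theta^2/280)$, by (2) and the inequalities $|\alpha|^2\ge|a|^2\ge\theta\,a'\Sigma a$.

Take $n=N^8$ observations, so that every category has an even size $n_c\ge N^4$. Number the observations in increasing order of category, and use this numbering as a ranking without ties. Let $U$ multiply coordinate $i$ by $(-1)^i$. It maps $L$ isometrically into $L^\perp$. Hence $T=H^{1/2}+U(I-H)^{1/2}$ is an isometry on $L$. We take $M=T(L)$.

Let $y$ be any centered nondecreasing unit vector. Then

$$\phi(y)=\|T^*y\|=\|H^{1/2}P_Ly+(I-H)^{1/2}P_LUy\|.$$

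Here $P_Ly$ is the vector of category means. It is a nonnegative combination of the $s_i$, with norm at most one. By monotonicity, the alternating sum of $y$ over a category is at most $2\max|y_i|\le2\sqrt n$ in absolute value. Thus $\|P_LUy\|^2\le\sum_c4/n_c=O(N^{-3})$.

The optimal fit is therefore within $O(1/N)$ of the square root of the maximum considered above. This remains true after an orthonormal basis of $M$ is rounded to $O(\log n)$ digits.

Choose $d=O(\sqrt\varepsilon)$ so that the optimal fits in the two cases differ by more than $3\varepsilon$ for large $m$. Then $\ln n=O(m\sqrt\varepsilon)$. The construction takes time $n^{O(1)}=2^{O(m\sqrt\varepsilon)}$, and the supposed algorithm takes time $2^{O(cm)}$. For small $c$ and $\varepsilon$ this contradicts Gap-ETH. Q.E.D.

## 6: Fixed points

In place of the global optimum, De Leeuw proposed to look for pairs that neither regression can improve. For a subspace $M$, call a nonzero $y$ in $C$ *$\zeta$-stationary* if

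$$\Big\|P_CP_My-\frac{\|P_My\|^2}{\|y\|^2}\,y\Big\|\le\zeta\|y\|.$$

The scorings in his strongly desirable pairs are $0$-stationary. At high precision even this target is hard.

We use a theorem of Ghosh and Hollender (2024), which builds on Fearnley, Goldberg, Hollender and Savani (2024). Given a symmetric rational matrix $B$ and a tolerance $\varepsilon>0$, both in binary, it is CLS-complete to find a probability vector $a$ with $(Ba)_i\le a'Ba+\varepsilon$ for all $i$. Here CLS is the class of continuous local search problems.

**T10:** If the frequencies and $\zeta$ are written in binary, it is CLS-hard to find a $\zeta$-stationary scoring for a one-way layout.

**Proof:** Let $B$ be $J\times J$, scaled so that $|B_{ij}|\le1$. For a small $\rho>0$ take the positions $i\rho/J$, with matrix $\Sigma$ as in T1. Put $\sigma=J^{-1}\tanh(\rho/2J)$. By T1:b the matrix $G=\Sigma+\sigma B$ is positive semidefinite.

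Apply T4:b, with $N$ the least power of two above $2/(\rho\sigma)$. Let $\tilde\Sigma$ be the Gram matrix of the resulting dichotomies. Its entries lie in $[e^{-2\rho},1]$ and are within $1/N$ of those of $\Sigma$. Hence

$$\langle s_i,P_Ms_j\rangle=\kappa(\tilde\Sigma+\sigma\tilde B)_{ij},\qquad|\tilde B_{ij}-B_{ij}|\le\rho .$$

Put $\zeta=\kappa\sigma\rho$, rounded down to a rational number within a factor of two. Let $y=\sum a_is_i$ be $\zeta$-stationary, scaled so that $\sum a_i=1$. Then $\|y\|\le1$. Since $s_i$ lies in the convex cone $C$,

$$\langle s_i,P_My\rangle\le\langle s_i,P_CP_My\rangle\le\frac{\|P_My\|^2}{\|y\|^2}\langle s_i,y\rangle+\zeta .$$

The terms $\kappa(\tilde\Sigma a)_i$ on the two sides cancel, and we are left with

$$(\tilde Ba)_i\le\frac{(\tilde\Sigma a)_i}{a'\tilde\Sigma a}\,a'\tilde Ba+\rho .$$

The quotient is $1+O(\rho)$. Thus $(Ba)_i\le a'Ba+O(\rho)$, with an absolute constant, and this persists when $a$ is rounded to a sufficiently close rational probability vector. Take $\rho$ to be a small multiple of $\varepsilon$. All numbers then have polynomially many digits. Q.E.D.

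The results have the following limits.

- The instances in T7 have ties, and their fit is small. It is at least $n^{-1/10}$, well above the scale $n^{-1/2}$ of sampling noise. Some such restriction is unavoidable, since T3 gives a polynomial approximation scheme whenever the fit is bounded away from zero.
- For additive error, a factor $\log(1/\varepsilon)$ in the exponent separates T3 from T9.
- For subspaces, T2:b gives the factor $(1+\lambda)^{1/4}$ in polynomial time. So T7:b cannot be extended to constant $k$, and we do not know the best polynomial-time factor for linear models.

## References:

Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. Proc. Conference on Computational Complexity, 2014.

Abelson, R.P., Tukey, J.W.: Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. Ann. Math. Statist., 34, 1963, 1347-1369.

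Barbarino, G., Gillis, N., Sossa, D.: Computing the least cone-constrained singular value of matrices. arXiv:2504.04069, 2025.

Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. Proc. STOC, 2015.

Bradley, R.A., Katti, S.K., Coons, I.J.: Optimal scaling for ordered categories. Psychometrika, 27, 1962, 355-374.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. Proc. FOCS, 2017.

De Leeuw, J.: A normalized cone regression approach to alternating least squares algorithms. Department of Data Theory, University of Leiden, 1977.

De Leeuw, J., Young, F.W., Takane, Y.: Additive structure in qualitative data: an alternating least squares method with optimal scaling features. Psychometrika, 41, 1976.

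Dinur, I.: The PCP theorem by gap amplification. J. ACM, 54, 2007.

Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

Etesami, O., Gohari, A.: Maximal rank correlation. IEEE Communications Letters, 20, 2016.

Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. Proc. STOC, 2024.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM, 43, 1996, 268-292.

Ghosh, A., Hollender, A.: The complexity of symmetric bimatrix games with common payoffs. Proc. WINE, 2024.

Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci., 63, 2001, 512-530.

Kimeldorf, G., May, J.H., Sampson, A.R.: Concordant and discordant monotone correlations and their evaluation by nonlinear optimization. TIMS Studies in the Management Sciences, 19, 1982.

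Kruskal, J.B.: Analysis of factorial experiments by estimating monotone transformations of the data. J. Roy. Statist. Soc. B, 27, 1965, 251-263.

Kuriki, S.: Asymptotic distribution of inequality-restricted canonical correlation with application to tests for independence in ordered contingency tables. J. Multivariate Anal., 94, 2005.

Leinster, T.: The magnitude of metric spaces. Doc. Math., 18, 2013, 857-905.

Makovoz, Y.: Random approximants and neural networks. J. Approx. Theory, 85, 1996, 98-109.

Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. Proc. ICALP, 2017.

Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1981.

Zuckerman, D.: On unapproximable versions of NP-complete problems. SIAM J. Comput., 25, 1996, 1293-1304.
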